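\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\CC}{\mathcal C}
\newcommand{\GG}{\mathcal G}
\newcommand{\RR}{\mathcal R}
\newcommand{\Ent}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\sgn}{\mathrm{sign}}

\begin{document}
\title{\Large Model-free Rank Aggregation under Local Privacy:\\ Minimax Rates for a Fixed Number of Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies rank aggregation from multi-way comparisons when every rater is protected by $\eps$-local differential privacy. Each of $p$ independent, heterogeneous raters scores a public, uniformly random set of $L$ out of $n$ items. The only assumption on the scores is that each pair is ordered in agreement with a global ranking with a probability gap of at least $q$. Reports are collected in $r$ adaptive rounds. For fixed $r$, fixed $q$ small enough in terms of $r$, $\eps\le1$ and $p\eps^2\ge n$, we prove that the minimax Kendall's tau risk over all private mechanisms and estimators is of order
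\[
n^2\Big(\frac{n}{p\eps^2}\Big)^{r}+\frac{n^3}{p\eps^2L^2},
\]
provided that this quantity exceeds a large constant multiple of $n$. In this regime, complete rankings collected in one round are worth no more than single comparisons, whereas enough rounds yield a gain of $L^2$. One randomized comparison per rater attains the rate, with an estimator that we do not know how to compute efficiently. The lower bound extends to all $\eps>0$ and to independent scores. For exact recovery from complete rankings with $\eps\le n^{1/r}$, a polynomial-time protocol matches it up to logarithmic factors.
\end{abstract}

{\small\noindent\textbf{Keywords:} Local differential privacy, rater heterogeneity, Kendall's tau, minimax optimality, interaction, weak stochastic transitivity}

\section{Introduction}

Rank aggregation combines the preferences of many raters into one ranking of $n$ items. In political surveys, peer evaluation and recommender systems these preferences are sensitive. Local differential privacy \cite{warner,klnrs,djw} protects them by having each rater randomize her answer before anyone sees it. The analyst must then decide what to ask, as well as how to combine the answers.

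For parametric pairwise models such as the Bradley--Terry model, Xu, Sun and Cheng \cite{xsc} showed that randomized response breaks the model, and they obtained nearly optimal rates after debiasing. For worst-case collections of complete rankings, Alabi et al.\ \cite{agkm} gave locally private approximations to the Kemeny ranking. Their interactive algorithm has a smaller additive error than their noninteractive one, but their lower bounds come from the central model and do not separate the two. Recent work treats private inference from pairwise comparisons \cite{xg}, item-level privacy for ranked lists \cite{cyqc} and private voting \cite{hmsv}.

Zhang and Chen \cite{zc} introduced a model-free framework for multi-way comparisons. Raters may have very different score distributions, subject to an extended weak stochastic transitivity (EWST) assumption. They analyzed a maximum score estimator, MASTER, and suggested that its guarantees may survive privatization without debiasing. They left the private theory open.

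This paper develops that theory. Suppose that each of $p$ raters scores a public, uniformly random set of $L$ items, that EWST holds with gap $q$, and that $\eps$-private reports are collected in $r$ rounds. Fix $r$ and $q\le1/(18(r+1))$, and let $\eps\le1$ and $p\eps^2\ge n$. We show that the minimax Kendall's tau risk is of order
\begin{equation}\label{eq:rate}
n^2\Big(\frac{n}{p\eps^2}\Big)^{r}+\frac{n^3}{p\eps^2L^2}
\end{equation}
whenever \eqref{eq:rate} exceeds a large constant multiple of $n$. No logarithmic factor is lost. The rate is the same for the independent scores of \cite{zc} if $q\le4^{-2r-3}$.

In this regime the suggestion of \cite{zc} has a precise answer. Debiasing is indeed unnecessary. However, every way of privatizing the data in one round loses the whole benefit of multi-way comparisons, since the order of \eqref{eq:rate} does not depend on $L$ when $r=1$. Each further round improves the risk by a factor $p\eps^2/n$, until a total gain of $L^2$ is reached.

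Two other lines of work are close to ours. Sorting in $r$ rounds takes order $n^{1+1/r}$ comparisons on average \cite{aav,aa}, and Mao, Weed and Rigollet \cite{mwr} found the minimax rate for noisy, nonadaptive comparisons. Those lower bounds assume that the data are comparisons. A private rater can answer any question about her whole score vector, and such questions can be much more useful (Remark~\ref{rmk:gap}). In local privacy, interaction is known to help for learning masked parities \cite{klnrs} and for estimating quadratic functionals \cite{brs}, and pointer chasing separates every two consecutive numbers of rounds \cite{jmr}. We know of no earlier lower bound for private rank aggregation that depends on the number of rounds.

We make three contributions. The first is a lower bound against arbitrary private mechanisms, for every $\eps>0$. It uses rater heterogeneity to hide the fine order of the items until their coarse order is known, and it rests on an information inequality for randomly shifted data (Lemma~\ref{lem:shift}). The second is a protocol that attains \eqref{eq:rate} with at most one bit per rater and allows any dependence among a rater's scores. The third is a polynomial-time protocol for exact recovery from complete rankings, which shows that the lower bound remains nearly tight for $\eps$ as large as $n^{1/r}$.

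We write $[n]=\{1,\dots,n\}$ and $S_n$ for the set of rankings, with $\pi_i$ the rank of item $i$. The set of unordered pairs that $\pi$ and $\pi'$ order differently is $B(\pi,\pi')$, and $\tau(\pi,\pi')=|B(\pi,\pi')|$. Norms on $\mathbb R^n$ are normalized: $\|d\|_A=(n^{-1}\sum_i|d_i|^A)^{1/A}$. We use $\TV$, $\KL$ and $I$ for total variation, Kullback--Leibler divergence and mutual information, and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Unless stated otherwise, positive constants $c,C$ and those hidden in $\asymp$ depend only on $r$ and $q$.

Section~\ref{sec:method} presents the protocol, the bounds and the efficient algorithm. Section~\ref{sec:disc} discusses what remains open. All proofs are in the Appendix.

\section{Proposed Method}\label{sec:method}

\subsection{Proposed private protocol}\label{subsec:protocol}

Rater $k\in[p]$ holds scores $\mathbf y_k=(y_{ik})_{i\in\CC_k}$ on a set $\CC_k\subseteq[n]$ of size $L$, where $2\le L\le n$. The sets are public and the scores are private. A \emph{mechanism} is a Markov kernel from score vectors to reports. It is \emph{$\eps$-private} if its densities satisfy $Q(z\mid\mathbf y)\le e^\eps Q(z\mid\mathbf y')$ for all $z,\mathbf y,\mathbf y'$.

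In each round of an \emph{$r$-round protocol}, the analyst selects some raters who have not yet reported, assigns each an $\eps$-private mechanism, and receives their reports. These choices may depend on all the sets $\CC_k$, on the analyst's coins and on the reports of earlier rounds. Define
\begin{equation}\label{eq:K}
\lambda=\max\Big\{1,\frac{p\eps^2}{n}\Big\},\qquad
\lambda_0=\max\Big\{1,\frac{p\min(\eps,1)^2}{n}\Big\},\qquad
K=\min\{\lambda^r,\lambda_0L^2\}.
\end{equation}

Our protocol is designed for $\eps\le1$, where $\lambda_0=\lambda$. A round starts from a reference ranking $\sigma$ and a width $D\in[n/L^2,n]$, and aims to reduce the typical rank error from $D$ to $\Delta=D/\lambda$. It has three steps.

\medskip\noindent\textbf{Votes.} Let $\omega_{ij}=(1+|\sigma_i-\sigma_j|/D)^{-2}$ and $\kappa=\tanh(\eps/2)$. For a fresh rater $k$, mark each pair $\{i,j\}\subseteq\CC_k$ independently with probability $n\omega_{ij}/(6L^2D)$. If exactly one pair $\{i,j\}$ is marked, she votes for $j$ with probability $\{1+\kappa\,\sgn(y_{jk}-y_{ik})\}/2$ and for $i$ otherwise. In all other cases she is not asked. A vote is $\eps$-private because $(1+\kappa)/(1-\kappa)=e^\eps$. Two batches of $m=\lfloor p/(2r)\rfloor$ raters are treated in this way, simultaneously.

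\medskip\noindent\textbf{Pilot ranking.} For a set $B$ of pairs, let $S(\pi;B)$ be the number of first-batch votes on $B$ that agree with $\pi$, minus the number that disagree. For a nonempty set of thresholds $\Gamma\subseteq[n-1]$, let $\pi_i^\Gamma=|\{\theta\in\Gamma:\theta<\pi_i\}|$ be the index of the cell that contains item $i$. Put
\[
B_\Gamma(\pi,\pi')=\big\{\{i,j\}:(\pi_i^\Gamma-\pi_j^\Gamma)(\pi_i'^\Gamma-\pi_j'^\Gamma)<0\big\},\qquad
b_\Gamma(\pi,\pi')=|\Gamma|+\sum_i|\pi_i^\Gamma-\pi_i'^\Gamma|.
\]
Let $\Ent(b)=b\log(e+n/b)$, an increasing function, and let $C_0$ be a large constant. Call $\Gamma$ \emph{decisive} for $(\pi,\pi')$ if
\[
\sum_{\{i,j\}\in B_\Gamma(\pi,\pi')}\omega_{ij}\ \ge\ C_0\,\Delta\,\Ent\big(b_\Gamma(\pi,\pi')\big).
\]
Call $\pi$ \emph{unbeaten} if $S(\pi;B_\Gamma(\pi,\pi'))>0$ for every $\pi'$ and every $\Gamma$ that is decisive for $(\pi,\pi')$. The pilot $\tilde\pi$ is an unbeaten ranking closest to $\sigma$, in the norm specified in Algorithm~\ref{algo}. If no ranking is unbeaten, set $\tilde\pi=\sigma$.

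\medskip\noindent\textbf{Reinsertion.} For $i,\theta\in[n]$, let $T_i(\theta)$ be the wins minus the losses of item $i$ in the second-batch votes against items $j$ with $\tilde\pi_j\le\theta$. Let $\hat\theta_i$ maximize $T_i$. The new reference ranking sorts the items by $\hat\theta_i$, with ties broken arbitrarily.

\begin{algorithm}[h]
\caption{Private maximum score ranking in $r$ rounds}\label{algo}
\begin{tabbing}
{\bf Initialize:}\quad\= any $\sigma^0\in S_n$; exponents $A_r=1$ and $A_{t-1}=24r(A_t+1)$\\
{\bf For} $t=1,\dots,r$:\\
\> set $\sigma=\sigma^{t-1}$ and $D=D_t=\min\{n,\ \lambda^{r-t+1}n/K\}$\\
\> collect two batches of votes\\
\> compute the pilot $\tilde\pi$, measuring distance to $\sigma$ in $\|\cdot\|_{A_{t-1}}$\\
\> obtain $\sigma^t$ by reinsertion\\
{\bf Output:}\> $\hat\pi=\sigma^r$
\end{tabbing}
\end{algorithm}

\begin{remark}
When $B$ contains all pairs, $S(\pi;B)$ is an affine function of the MASTER objective of \cite{zc}. The pilot uses this score on selected pairs, in the manner of Birg\'e's estimators built from tests \cite{birge}. Reinsertion is a maximum score estimator for one item. Neither step debiases the votes. Refining a ranking in stages with fresh data also appears in the multistage algorithm of \cite{mwr}.
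\end{remark}

\subsection{Theoretical properties}

\begin{assumption}[Random design]\label{ass:design}
The pairs $(\CC_k,\mathbf y_k)$ are independent across raters, and each $\CC_k$ is uniform among the subsets of size $L$.
\end{assumption}

\begin{assumption}[EWST with gap $q$]\label{ass:gap}
There is $\pi^*\in S_n$ such that, for all $k$ and all $i,j\in\CC_k$ with $\pi_i^*<\pi_j^*$,
\[
\Pr(y_{ik}<y_{jk}\mid\CC_k)-\Pr(y_{jk}<y_{ik}\mid\CC_k)\ge q .
\]
\end{assumption}

Let $\GG(q)$ be the class of distributions satisfying both assumptions. Let $\GG_0(q)$ be the subclass in which the scores are taken from an array $(y_{ik})_{i\in[n],k\in[p]}$ of independent variables that is independent of the design. This is the model of \cite{zc} with uniform sampling and minimum gap at least $q$. For either class $\GG$, define
\[
\RR_r(\GG)=\inf\ \sup_{G\in\GG}\E_G\,\tau(\check\pi,\pi^*),
\]
where the infimum is over all $r$-round protocols and all estimators $\check\pi$ based on their transcripts.

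\begin{theorem}\label{thm:upper}
Fix $r\ge1$ and $q\in(0,1]$, and let $C_0=C_0(r,q)$ be large enough. If $\eps\le1$ and $K\le n$, then Algorithm~\ref{algo} satisfies
\[
\sup_{G\in\GG(q)}\E_G\,\tau(\hat\pi,\pi^*)\le C\,n^2/K .
\]
\end{theorem}

\begin{remark}
A bound on Kendall's tau after one round is not enough to start the next, because it allows a few items to lie far from their true neighbors. We control high moments of the rank errors. The polynomial tail of $\omega_{ij}$ then lets misplaced items catch up without a logarithmic loss.
\end{remark}

The next theorem shows that no other mechanism does better.

\begin{theorem}\label{thm:lower}
Fix $r\ge1$. Let $\GG=\GG_0(q)$ with $0<q\le4^{-2r-3}$, or $\GG=\GG(q)$ with $0<q\le1/(18(r+1))$. There is $c>0$, depending only on $r$, such that for every $\eps>0$,
\[
\RR_r(\GG)\ge c\,n^2/K\qquad\text{whenever } K\le cn .
\]
The same statement, with $K$ replaced by $L^2\max\{1,p/n\}$, holds for estimators that see all scores without privatization.
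\end{theorem}

Since $\GG_0(q)\subseteq\GG(q)$, the two theorems give $\RR_r(\GG)\asymp n^2/K$ for these classes when $\eps\le1$ and $K\le cn$. This is \eqref{eq:rate} when $p\eps^2\ge n$.

The idea of the lower bound is as follows. The items are divided into nested blocks. A rater encodes the order inside each block along a short arc of a circle, and rotates the arc by her own random shift for that block. A report reveals the position of an item within its block only by relating the item to the correct shift. If the analyst cannot yet tell which of $M$ blocks contains the item, the information in the report is divided by $M$. This remains true if the positions of all other items are known, so the argument can be repeated in every round.

\begin{remark}[One round]
For $L=n$ and fixed $q$, the upper bound of \cite{zc} gives $\tau=O_p(n^2\log n/p)$ without privacy. Under the conditions of Theorem~\ref{thm:lower}, with $p\eps^2\ge n$, every one-round protocol has risk at least $cn^3/(p\eps^2)$. This is the order of the risk in \cite{mwr} for $p\eps^2$ random comparisons. A private report is thus worth at most order $\eps^2$ comparisons, even when $\eps$ is large.
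\end{remark}

\begin{remark}[Several rounds]
Under the same conditions, let $\eps\le1$ and $\lambda^{r-1}\ge L^2$. The minimax risk is then of order $n^3/(p\eps^2L^2)$. By the last part of Theorem~\ref{thm:lower}, one private bit from each of $p$ raters is as good as the raw scores of $p\eps^2$ raters, up to a constant.
\end{remark}

\begin{remark}[The gap]\label{rmk:gap}
Some upper bound on $q$ is necessary. If $q=1$ and $L=n$, every rater holds $\pi^*$. Asking for the binary digits of the ranks then recovers $\pi^*$ in one round from $O(n\log^2n/\eps^2)$ raters, for $\eps\le1$. For small $q$, Theorem~\ref{thm:lower} requires order $n^2/\eps^2$ raters.
\end{remark}

\begin{remark}[Repeated reports]\label{rmk:full}
For $\eps\le1$, Theorem~\ref{thm:lower} remains true if every rater may send an $\eps$-private report in every round. The proof is in the Appendix.
\end{remark}

\subsection{Computation}

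We know no efficient way to compute the pilot ranking. For complete rankings, the following alternative loses only logarithmic factors and also covers large $\eps$. It combines randomized parallel quicksort (see \cite{aav}) with randomized response on short rankings. Private versions of quicksort were used earlier in \cite{agkm}.

\begin{proposition}\label{prop:fast}
Fix $r\ge1$ and $q\in(0,1]$. Let $L=n$, $0<\eps\le n^{1/r}$ and $p\ge Cn^{1+1/r}\log^4n/\eps^2$. There is a polynomial-time $r$-round protocol that outputs $\pi^*$ with probability at least $1-n^{-2}$ under every $G\in\GG(q)$.
\end{proposition}

This protocol has risk below $1$. For $q$ as in Theorem~\ref{thm:lower} and large $n$, every protocol has risk at least $n$ when $p\le c'n^{1+1/r}/\eps^2$ with $c'$ small enough. Hence $n^{1+1/r}/\eps^2$ raters are necessary and sufficient, up to logarithmic factors, throughout $0<\eps\le n^{1/r}$.

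\section{Discussions}\label{sec:disc}

For a small fixed gap and $\eps\le1$, we have determined the rate of locally private model-free rank aggregation in any fixed number of rounds, down to a risk of order $n$. Randomized pairwise questions are optimal in this regime. Long rankings help because they let the analyst choose a more informative pair in the next round.

Several questions remain. Our constants are not sharp in $q$ or $r$, and we do not know the largest gap for which \eqref{eq:rate} holds. For $\eps>1$ we have a nearly matching upper bound only in the setting of Proposition~\ref{prop:fast}. It is open whether \eqref{eq:rate} can be attained in polynomial time. Finally, the sets $\CC_k$ are public here, and hiding them may change the rate.

\appendix
\section{Proof of Theoretical Results}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $p\eps^2<n$ or $p<2r$, then $K\le C$ and the claim is trivial, so assume otherwise. The widths satisfy
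\[
D_1=n,\qquad D_t\ge n/L^2,\qquad D_t/\lambda\le D_{t+1},\qquad D_r/\lambda=n/K .
\]
In every round, $\Delta\ge1$ and $\lambda^r\Delta\ge n$.

Fix a round $t$ and condition on the data of the raters used earlier. Write $A=A_t$, $A'=A_{t-1}$ and $R=1+\|\sigma-\pi^*\|_{A'}/D$. We will prove that
\begin{equation}\label{eq:round}
\E\|\sigma^t-\pi^*\|_A^A\le CR^{A'}\Delta^A .
\end{equation}
In the first round $R\le2$. Since $D_t/\lambda\le D_{t+1}$, induction on \eqref{eq:round} gives $\E R^{A'}\le C$ in every round. Hence $\E\|\hat\pi-\pi^*\|_1\le Cn/K$. The theorem then follows from the inequality $\tau(\pi,\pi')\le\sum_i|\pi_i-\pi'_i|$ of \cite{dg}.

\medskip\noindent\textbf{The votes.}
Let $\rho_{ij}$ be the probability that a given rater is asked about $\{i,j\}$. We have $\sum_{j\ne i}\omega_{ij}\le2D$. Given that $\{i,j\}\subseteq\CC_k$ is marked, the expected number of other marked pairs is therefore at most
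\[
\frac{n}{6L^2D}\Big(4D\,\frac Ln+nD\,\frac{L^2}{n^2}\Big)\le\frac12 .
\]
Also $L^2/(2n^2)\le\Pr(\{i,j\}\subseteq\CC_k)\le L^2/n^2$. Thus $\omega_{ij}/(24nD)\le\rho_{ij}\le\omega_{ij}/(6nD)$, and
\begin{equation}\label{eq:rho}
m\kappa^2\rho_{ij}\asymp\omega_{ij}/\Delta .
\end{equation}
Code a vote as $\zeta=1$ if it agrees with $\pi^*$ and as $\zeta=-1$ otherwise. Given the questions, the votes are independent with means in $[q\kappa,\kappa]$. With $\eta=q\kappa$, Hoeffding's lemma gives
\begin{equation}\label{eq:mgf}
\E e^{-\eta\zeta}\le e^{-\eta^2/2},\qquad \E e^{\eta\zeta}\le e^{2\kappa^2}.
\end{equation}

\medskip\noindent\textbf{The pilot.}
For a fixed set $B$ of pairs, \eqref{eq:rho} and \eqref{eq:mgf} give
\[
\Pr\{S(\pi^*;B)\le0\}\le\Big\{1-(1-e^{-\eta^2/2})\sum_B\rho_{ij}\Big\}^m\le\exp\Big(-\frac c\Delta\sum_B\omega_{ij}\Big).
\]
The set $B_\Gamma(\pi^*,\pi')$ is determined by the indicator vector of $\Gamma$ and the positive and negative parts of $\pi'^\Gamma-\pi^{*\Gamma}$. Together these form a nonnegative integer vector of length at most $3n$ with sum $b_\Gamma$. So the number of such sets with $b_\Gamma=b$ is at most
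\[
\binom{3n+b}{b}\le\{e(1+3n/b)\}^b\le e^{3\Ent(b)} .
\]
Since $\Ent(b)\ge\max\{b,\log n\}$, for large $C_0$ the probability that $\pi^*$ fails to be unbeaten is at most $\sum_{b\ge1}e^{-(cC_0-3)\Ent(b)}\le n^{-A}$. This event contributes at most $1\le\Delta^A$ to \eqref{eq:round}.

From now on, condition on a first batch for which $\pi^*$ is unbeaten. Then $\tilde\pi$ is unbeaten and $\|\tilde\pi-\sigma\|_{A'}\le RD$. Decisiveness is symmetric, and $S(\tilde\pi;B)=-S(\pi^*;B)$ for $B=B_\Gamma(\tilde\pi,\pi^*)$. Hence no $\Gamma$ is decisive for $(\tilde\pi,\pi^*)$. We apply the following deterministic lemma to this pair. All lemmas are proved at the end of the Appendix.

\begin{lemma}\label{lem:cross}
Let $A'\ge24$, $R\ge1$ and $\Delta\ge1$. Suppose that $\pi$ and $\pi'$ are within $RD$ of $\sigma$ in $\|\cdot\|_{A'}$, and that no $\Gamma$ is decisive for them. For $\theta\in[n]$ let
\[
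\chi(\theta)=|\{i:\pi_i\le\theta<\pi'_i\}|=|\{i:\pi'_i\le\theta<\pi_i\}| .
\]
Then $|\{\theta:\chi(\theta)\ge u\Delta\}|\le Cn(R^2/u)^{A'/12}$ for all $u>0$, where $C$ depends only on $A'$ and $C_0$.
\end{lemma}

\noindent\textbf{Reinsertion.}
Fix $u\in[1,\lambda]$ and put $h=\lceil u\Delta\rceil\le2D$. Consider an item $i$ with true rank $\theta^*=\pi_i^*\le n-h$, and let $J_i=\{j:\theta^*<\tilde\pi_j\le\theta^*+h\}$. If $\hat\theta_i\ge\theta^*+h$, then $T_i(\theta)\ge T_i(\theta^*)$ for some $\theta\ge\theta^*+h$.

Call an item $j\ne i$ with $\tilde\pi_j>\theta^*$ \emph{regular} if $\pi_j^*>\theta^*$, and \emph{irregular} otherwise. There are at most $\chi(\theta^*)$ irregular items. A vote on $\{i,j\}$ with $\theta^*<\tilde\pi_j\le\theta$ contributes $-\zeta$ to $T_i(\theta)-T_i(\theta^*)$ if $j$ is regular, and $\zeta$ if $j$ is irregular. Let $N_1(\theta)$ and $N_2(\theta)$ count these two kinds of votes. Given the questions, \eqref{eq:mgf} shows that
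\[
\exp\big\{\eta(T_i(\theta)-T_i(\theta^*))+\eta^2N_1(\theta)/2-2\kappa^2N_2(\theta)\big\},\qquad\theta\ge\theta^*,
\]
is a nonnegative supermartingale that starts at $1$. Apply the maximal inequality, and then average over the independent questions using \eqref{eq:rho}. This gives
\begin{equation}\label{eq:insert}
\Pr(\hat\theta_i\ge\theta^*+h)\le\E e^{-\eta^2N_1(\theta^*+h)/2+2\kappa^2N_2(n)}
\le\exp\Big\{-\frac c\Delta\sum_{j\in J_i}\omega_{ij}+\frac C\Delta\big(1+\chi(\theta^*)\big)\Big\}.
\end{equation}
The last term also accounts for the members of $J_i$ that are irregular or equal to $i$.

Call $i$ \emph{exceptional} if at least one of the following holds:
\begin{enumerate}
\item $|\pi_i^*-\sigma_i|>u^{1/8}D$;
\item more than half of the items $j\in J_i$ have $|\tilde\pi_j-\sigma_j|>u^{1/8}D$;
\item $\chi(\pi_i^*)\ge u^{1/2}\Delta$.
\end{enumerate}
Each $j$ belongs to at most $h$ of the sets $J_i$, and each $J_i$ has $h$ members. By Markov's inequality and Lemma~\ref{lem:cross}, at most $CnR^{A'}u^{-A'/24}$ items are exceptional. For any other $i$, at least $h/2$ items $j\in J_i$ have $|\sigma_i-\sigma_j|\le2u^{1/8}D+h$, and hence $\omega_{ij}\ge u^{-1/4}/25$. For such $i$, the bound \eqref{eq:insert} is at most $\exp(-cu^{3/4}+Cu^{1/2})$.

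The event $\hat\theta_i\le\theta^*-h$ is handled in the same way, with $J_i=\{j:\theta^*-h<\tilde\pi_j\le\theta^*\}$ and $\theta$ decreasing. There, an item $j\ne i$ with $\tilde\pi_j\le\theta^*$ is regular if $\pi_j^*<\theta^*$. We conclude that
\[
\frac1n\sum_i\Pr(|\hat\theta_i-\pi_i^*|\ge u\Delta)\le CR^{A'}u^{-A'/24},\qquad1\le u\le\lambda .
\]
The left side is nonincreasing in $u$ and vanishes for $u\ge\lambda^r$. It is therefore at most $CR^{A'}u^{-A'/(24r)}=CR^{A'}u^{-A-1}$ for all $u\ge1$. Integration gives $\E\|\hat\theta-\pi^*\|_A^A\le CR^{A'}\Delta^A$. Sorting minimizes $\|\pi-\hat\theta\|_A$ over $\pi\in S_n$, so $\|\sigma^t-\pi^*\|_A\le2\|\hat\theta-\pi^*\|_A$. This proves \eqref{eq:round}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use the following standard facts. The divergence $H^2$ is jointly convex and subadditive over products, and $\TV^2\le H^2\le\KL$. Any two output laws of one $\eps$-private mechanism satisfy
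\begin{equation}\label{eq:kl}
\KL\le\min\{\eps,\eps(e^\eps-1)\}\le\min\{\eps,2\eps^2\}.
\end{equation}

\noindent\textbf{The prior.}
Let $M\ge2$ be an integer. Give the items independent uniform labels $x_i=(x_{i,1},\dots,x_{i,r+1})\in[M]^r\times(0,1)$, and let $\pi^*$ be their lexicographic order. We call $r$ the depth of the prior. Write $\mathbb T=\mathbb R/\mathbb Z$, and write $\{\cdot\}$ for the fractional part.

Each rater has her own independent uniform \emph{shifts} $s_\alpha\in\mathbb T$, one for every prefix $\alpha\in[M]^l$ and every $l=0,\dots,r$. Given the labels and her shifts, she scores the items independently as follows.
\begin{enumerate}
\item Item $i$ draws a \emph{track} $l\in\{0,\dots,r\}$ with probability $w_l$, and a uniform \emph{copy} $d\in\{0,1,2\}$.
\item Its \emph{offset} is $\xi_i=(x_{i,l+1}-U)/(3M)$ if $l<r$, with a fresh uniform $U\in(0,1)$. If $l=r$, then $\xi_i=x_{i,r+1}/3$.
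\item With probability $1/16$ the item is \emph{scrambled}, and its \emph{angle} $v_i$ is uniform on $\mathbb T$. Otherwise $v_i=s_\alpha+\xi_i$, where $\alpha=(x_{i,1},\dots,x_{i,l})$.
\item Its score is $y_i=3l+d+\{v_i+d/3\}$.
\end{enumerate}

We check the gap. Let $x_i<x_j$ have a longest common prefix of length $l_0$, and condition on the shifts. If the two items differ in track or copy, these draws determine their order, and the contribution to $\E\,\sgn(y_j-y_i)$ is zero by symmetry. Hence the gap equals $\frac19\sum_lw_l^2G_l$, where
\[
G_l=\sum_{d=0}^2\E\big[\sgn(\{v_j+d/3\}-\{v_i+d/3\})\mid\text{both items are on track }l\big]\in[-3,3].
\]
For $l<l_0$ the angles are independent and identically distributed, so $G_l=0$. Let $l=l_0$. If neither item is scrambled, then $v_j-v_i=\xi_j-\xi_i\in(0,1/3)$, so at most one of the three signs is negative. If both are scrambled, the mean is zero. Thus
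\[
G_{l_0}\ge\frac{225}{256}-3\cdot\frac{30}{256}>\frac12 .
\]

For $\GG_0(q)$, take $w_l$ proportional to $4^{-l}$. The gap is then at least $\frac19w_{l_0}^2(\frac12-\frac3{15})\ge4^{-2r-3}$ for every value of the shifts. Given the labels and all shifts, the data therefore have a law in $\GG_0(q)$.

For $\GG(q)$, let each rater draw one uniform track and use it for all items. Averaged over the shifts, $G_l=0$ also for $l>l_0$, because the two angles are then independent and uniform. Given the labels, the gap is at least $1/(18(r+1))$.

In both cases it suffices to bound the Bayes risk. Below, all laws given $x$ are averaged over the shifts and tracks. Given $x$, the raters are independent.

\medskip\noindent\textbf{Reduction to one item.}
Let $x^{i,t}$ be $x$ with coordinates $t+1,\dots,r+1$ of $x_i$ redrawn. Let $P_x$ be the law of what the estimator observes. We claim that if
\begin{equation}\label{eq:red}
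\frac1n\sum_i\E\,\TV(P_x,P_{x^{i,r}})\le\frac1{16}\qquad\text{and}\qquad\nu:=\frac{n-1}{2M^r}\ge8,
\end{equation}
then the Bayes risk is at least $n\nu/128$.

Let $N_i$ count the other items whose labels lie between the old and new labels of $i$. Any ranking gets each of these $N_i$ pairs wrong under $x$ or under $x^{i,r}$. Since $x$ and $x^{i,r}$ have the same distribution, the expected number of discordant pairs containing $i$ is at least $\frac12\E[N_i\{1-\TV(P_x,P_{x^{i,r}})\}]$. With probability $1/4$ the two last coordinates differ by at least $1/2$. Given any such two labels, $N_i$ is binomial with mean at least $\nu$. Chebyshev's inequality then gives $\Pr(N_i\ge\nu/2)\ge1/8$. So the Bayes risk is at least $\frac n4\cdot\frac\nu2(\frac18-\frac1{16})$, as claimed.

\medskip\noindent\textbf{The term $\lambda^r$.}
The argument follows the pattern of round elimination in communication complexity \cite{mnsw}. It needs a bound on the information in one report, which comes from the next two lemmas.

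\begin{lemma}\label{lem:shift}
Let $v$ and $s=(s_\alpha)$ be finitely many independent uniform points of $\mathbb T$, and let $Z$ be an $\eps$-private report on $(v,s)$. Let $P$ be the law of $Z$, and let $P_{\alpha,a}$ be its law given $v-s_\alpha=a$. Then
\[
\sum_\alpha\int_{\mathbb T}H^2(P_{\alpha,a},P)\,da\le32(1+\eps)\,I(v;Z\mid s).
\]
\end{lemma}

\begin{lemma}\label{lem:one}
Fix labels $x$, an index $t\in[r]$ and an $\eps$-private mechanism. Let $\mu_x$ be the law of one rater's report. For an item $i$, let $x'=x^{i,t-1}$ and $x''=(x')^{i,t}$. Then, for a universal constant $C_1$,
\[
\sum_{i=1}^n\E\,H^2(\mu_{x'},\mu_{x''})\le C_1\eps^2/M,
\]
where the expectation is only over the redrawn coordinates.
\end{lemma}

Let $P_x^t$ be the joint law of the design, the analyst's coins and the first $t$ rounds. Put
\[
a_t=\frac1n\sum_i\E\,\TV(P_x^t,P^t_{x^{i,t}}),\qquad\text{so that } a_0=0 .
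\]
For $t\ge1$, take $x',x''$ as in Lemma~\ref{lem:one}. The pair $(x',x'')$ is distributed as $(x,x^{i,t})$. Each of $(x,x')$ and $(x,x'')$ is distributed as $(x,x^{i,t-1})$.

Given the history $\mathcal H$ of the first $t-1$ rounds, the reports of round $t$ have a product law $\Lambda_x^{\mathcal H}$. It has at most $p$ factors, each of the form $\mu_x$ for a mechanism determined by $\mathcal H$. Replace the law of the history by $P_x^{t-1}$ under both $x'$ and $x''$. The triangle inequality gives
\[
\TV(P^t_{x'},P^t_{x''})\le\TV(P^{t-1}_{x'},P^{t-1}_x)+\TV(P^{t-1}_{x''},P^{t-1}_x)
+\E_{\mathcal H\sim P_x^{t-1}}H(\Lambda^{\mathcal H}_{x'},\Lambda^{\mathcal H}_{x''}).
\]
In the last term, the law of $\mathcal H$ depends neither on $i$ nor on the redrawn coordinates. So Lemma~\ref{lem:one} applies to each factor, given $x$ and $\mathcal H$. Averaging over $i$, and using subadditivity and Jensen's inequality, we get
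\[
a_t\le2a_{t-1}+\sqrt{C_1\lambda/M}.
\]
Hence $a_r\le2^r\sqrt{C_1\lambda/M}\le1/16$ for $M=\lceil256\cdot4^rC_1\lambda\rceil$. If $\lambda^r\le cn$, then \eqref{eq:red} holds and the risk is at least $cn^2/\lambda^r$.

\medskip\noindent\textbf{The term $\lambda_0L^2$.}
Now use the prior of depth one, whose gap is also at least $q$. Condition on $x$, $x^{i,1}$ and the design. Let $F$ count the raters whose set contains both $i$ and another item with first coordinate $x_{i,1}$. Then $\E F\le pL^2/(nM)$.

For any other rater, $\mathbf y_k$ has the same law under $x$ and $x^{i,1}$. Indeed, the last coordinate of $x_i$ matters only on track $1$, where it is added to a uniform shift that none of her other items uses. So the conditional total variation is at most $1\{F\ge1\}\le\sqrt F$, even for the raw scores. For a private protocol, the chain rule and \eqref{eq:kl} bound the conditional $\KL$ by $2\eps^2F$. By Pinsker's inequality, the conditional total variation is then also at most $\eps\sqrt F$.

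The average in \eqref{eq:red} is therefore at most $\sqrt{\lambda_0L^2/M}$. Taking $M=\lceil256\lambda_0L^2\rceil$ gives a risk of at least $cn^2/(\lambda_0L^2)$ when $\lambda_0L^2\le cn$. For raw scores the same holds with $\max\{1,p/n\}$ in place of $\lambda_0$. To finish, use the prior that corresponds to the smaller term in $K$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rmk:full}]
Given $x$ and the history, the raters remain independent. The law of a rater's scores is tilted by the likelihood $f(\mathbf y)$ of her earlier reports, which we normalize to lie in $[e^{-(r-1)\eps},1]$. Consider the auxiliary mechanism that sends her new report with probability $f(\mathbf y)/2$, and a blank otherwise. It is $r\eps$-private, so Lemma~\ref{lem:one} applies to it.

The conditional law of her new report is the auxiliary law conditioned on not being blank. That event has probability at least $e^{-r}/2$. Applying $\|\,a/\|a\|-b/\|b\|\,\|\le2\|a-b\|/\|a\|$ in $L^2$ to square roots of densities shows that this conditioning multiplies $H^2$ by at most $8e^r$. So the recursion for $a_t$ holds with a larger constant. For the term $\lambda_0L^2$, the bound on $\KL$ becomes $2r\eps^2F$.
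\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fast}]
Put $N=\lceil n^{1/r}\rceil$, $\ell=\max\{1,\lfloor\eps/(2\log n)\rfloor\}$ and $\beta=\min(\eps,1)/3$. Then $\ell\le N$ and $\ell\beta\ge c\eps/\log n$.

A rater who is assigned a set $V$ of at most $2\ell$ items reports, with probability $\beta$, her ranking of $V$ with ties broken at random. Otherwise she reports a uniform ranking of $V$. The likelihood ratio is at most $1+\frac32\beta|V|!$. This is at most $1+\eps$ if $\ell=1$, and at most $1+n^{2\ell}/2\le e^\eps$ if $\ell\ge2$. So the report is $\eps$-private. Each pair in $V$ has gap at least $q\beta$. By Hoeffding's inequality, majority votes among $\lceil C\log n/\beta^2\rceil$ fresh raters order all of $V$ correctly, except with probability $n^{-C'}$ for any prescribed constant $C'$.

List the items in random order. Let $V_0=\emptyset$, and let $V_t$ consist of the first $\min\{n,N^t\}$ items. The members of $V_{t-1}$ cut the true order into at most $N^{r-1}+1$ intervals. For $t\ge2$, the set $V_{t-1}$ is a uniform subset of $V_t$ of density at least $1/N$. So, except with probability $n^{-3}$, in every round each interval contains at most $CN\log n$ members of $V_t$.

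In round $t$, compare every item outside $V_{t-1}$ with every member of $V_t$ in its interval. This determines the order of $V_t$ and the intervals for the next round. After round $r$ it determines $\pi^*$. To make these comparisons, split the items of an interval into groups of at most $\ell$, do the same for its members of $V_t$, and assign every union of one group of each kind. The number of sets in a round is at most
\[
\Big(\frac n\ell+N^{r-1}+1\Big)\frac{CN\log n}{\ell}\le\frac{CnN\log n}{\ell^2}.
\]
The total number of raters is at most $CnN\log^2n/(\ell\beta)^2\le Cn^{1+1/r}\log^4n/\eps^2$. If the raters run out, the protocol stops with an arbitrary output. A union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cross}]
Let $\bar\Delta=R^2\Delta$ and $d_i=|\pi_i-\pi_i'|$. Let $g_i$ be the number of pairs in $B(\pi,\pi')$ that contain $i$, and put $\gamma=1+\|g\|_{3/2}/\bar\Delta$. We bound the tail of $\chi$ in terms of $\gamma$, and then show that $\gamma\le C$.

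For $z\ge1$, call $i$ \emph{far} if $|\pi_i-\sigma_i|$ or $|\pi_i'-\sigma_i|$ exceeds $zRD$. At most $2nz^{-A'}$ items are far. By H\"older's inequality, at most $C\gamma\bar\Delta nz^{-A'/3}$ discordant pairs contain a far item. Every other discordant pair has $|\sigma_i-\sigma_j|\le2zRD$, and so $\omega_{ij}\ge(3zR)^{-2}$. Since no $\Gamma$ is decisive,
\begin{equation}\label{eq:master}
|B_\Gamma|\le C\bar\Delta\big\{z^2\Ent(b_\Gamma)+\gamma nz^{-A'/3}\big\}\qquad\text{for all $\Gamma$ and all } z\ge1 .
\end{equation}

Let $\delta_i=|\pi_i^\Gamma-\pi_i'^\Gamma|$ be the number of thresholds in $\Gamma$ that item $i$ crosses. Then $\sum_i\delta_i=2\sum_{\theta\in\Gamma}\chi(\theta)$ and $b_\Gamma=\sum_{\theta\in\Gamma}(1+2\chi(\theta))$. The degree of $i$ in the graph $B_\Gamma$ has two lower bounds.
\begin{enumerate}
\item[(a)] If $i$ crosses $\theta\in\Gamma$, its degree is at least $\chi(\theta)$. Indeed, it is adjacent to every item that crosses $\theta$ in the other direction.
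\item[(b)] If the thresholds are at least $h$ apart, its degree is at least $h(\delta_i-1)$. To see this, suppose that $a=\pi_i^\Gamma<a'=\pi_i'^\Gamma$. At least $|\{j:\pi_j'^\Gamma<a'\}|-|\{j:\pi_j^\Gamma\le a\}|$ items have $\pi_j^\Gamma>a$ and $\pi_j'^\Gamma<a'$. This difference is the total size of the cells strictly between $a$ and $a'$.
\end{enumerate}

\noindent\textbf{Tail of $\chi$.}
Let $u\ge1$, $h=u\bar\Delta$ and $\Theta=\{\theta:\chi(\theta)\ge h\}$, and suppose that $\Theta\ne\emptyset$. Let $\Gamma$ be a maximal subset of $\Theta$ whose elements are at least $h$ apart. Then $|\Theta|\le(2h+1)|\Gamma|\le b_\Gamma$. By (a) and (b), each item has degree at least $h\delta_i/2$. Hence $|B_\Gamma|\ge\frac h4\sum_i\delta_i\ge hb_\Gamma/6$. With $z=u^{1/4}$, \eqref{eq:master} gives
\[
ub_\Gamma\le Cu^{1/2}b_\Gamma\log(e+n/b_\Gamma)+C\gamma nu^{-A'/12}.
\]
If the second term on the right is the larger, then $b_\Gamma\le C\gamma nu^{-A'/12}$. Otherwise $\log(e+n/b_\Gamma)\ge c\sqrt u$, and so $\min\{n,b_\Gamma\}\le(e+1)ne^{-c\sqrt u}$. In both cases,
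\begin{equation}\label{eq:chi}
|\{\theta:\chi(\theta)\ge u\bar\Delta\}|\le C\gamma nu^{-A'/12}.
\end{equation}
As $A'\ge24$, it follows that $\|\chi\|_1\le C\gamma\bar\Delta$ and $\|\chi\|_{3/2}^{3/2}\le C\gamma\bar\Delta^{3/2}$.

\medskip\noindent\textbf{Tail of $d$.}
Let $u\ge1$ and $h=\lceil u\bar\Delta\rceil$, and suppose that $2h<n$, since otherwise no item has $d_i\ge2h$. Among the $h$ residue classes modulo $h$ in $[n-1]$, there is a class $\Gamma$ with
\[
b_\Gamma\le n(1+2\|\chi\|_1)/h\le C\gamma n/u .
\]
An item with $d_i\ge2h$ has $\delta_i\ge2$, so its degree is at least $h$ by (b). With $z=u^{1/10}$, \eqref{eq:master} gives
\[
|\{i:d_i\ge2h\}|\le\frac{2|B_\Gamma|}{h}\le C\gamma n\big\{u^{-9/5}\log(e+u)+u^{-1-A'/30}\big\}\le C\gamma nu^{-7/4}.
\]
Hence $\|d\|_{3/2}^{3/2}\le C\gamma\bar\Delta^{3/2}$.

\medskip\noindent\textbf{Bound on $\gamma$.}
If $j$ is discordant with $i$, then either $j$ crosses the threshold $\pi_i$, or $\pi'_j$ is one of the $d_i$ ranks from $\pi_i$ to $\pi_i'$, excluding $\pi_i'$. Thus $g_i\le d_i+2\chi(\pi_i)$. The two bounds above give $(\gamma-1)^{3/2}\le C\gamma$, so $\gamma\le C$. The lemma follows from \eqref{eq:chi} with $u/R^2$ in place of $u$. It is trivial when $u<R^2$.
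\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
Fix a value $z$ of the report. Let $f(v,s)$ be the posterior density, and let $\bar f(v,s)=\int f(v',s)\,dv'$. By privacy, the values of each of these densities lie within a factor $e^\eps$ of one another. Put $X_\alpha=v-s_\alpha$, and let $f_\alpha$ be its density under $f$. Under $\bar f$, each $X_\alpha$ is uniform. Define
\[
\phi_\alpha=\frac{f_\alpha-1}{f_\alpha+1},\qquad
V=\sum_\alpha\int\phi_\alpha^2\,(f_\alpha+1),\qquad
\Psi=\sum_\alpha\Big\{\phi_\alpha(X_\alpha)-\int\phi_\alpha\Big\}.
\]
Then $\E_f\Psi=V$ and $\E_{\bar f}\Psi=0$.

We bound $\E_g\Psi^2$ for $g\in\{f,\bar f\}$ by symmetrization. Let $X'$ be an independent vector of independent uniform points, and put $Y_\alpha=\phi_\alpha(X_\alpha)-\phi_\alpha(X'_\alpha)$. Jensen's inequality gives $\E_g\Psi^2\le\E(\sum_\alpha Y_\alpha)^2$. Condition on all the unordered pairs $\{X_\alpha,X'_\alpha\}$. What remains random is a vector of signs $\varsigma$ that says which member of each pair is $X_\alpha$. Its probabilities lie within a factor $e^\eps$ of one another, so its $\KL$ divergence from uniform signs is at most $\eps$.

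For uniform signs and any nonzero real vector $(b_\alpha)$, we have $\E\exp\{(\sum b_\alpha\varsigma_\alpha)^2/(4\sum b_\alpha^2)\}\le\sqrt2$. The variational formula for $\KL$ therefore bounds the conditional mean of $(\sum Y_\alpha)^2$ by $4(1+\eps)\sum Y_\alpha^2$. (This step is a form of the level-one inequality; see \cite{od}.) Under either choice of $g$, we have $\E Y_\alpha^2\le2\int\phi_\alpha^2(f_\alpha+1)$. Hence $\E_g\Psi^2\le8(1+\eps)V$.

For any two densities, $H^2(f_1,f_2)\le\int(f_1-f_2)^2/(f_1+f_2)\le2H^2(f_1,f_2)$. By the Cauchy--Schwarz inequality,
\[
V^2=\Big\{\int\Psi\,(f-\bar f)\Big\}^2\le\int\Psi^2(f+\bar f)\int\frac{(f-\bar f)^2}{f+\bar f}\le32(1+\eps)\,V\,\KL(f\,\|\,\bar f).
\]
So $\sum_\alpha H^2(f_\alpha,1)\le V\le32(1+\eps)\KL(f\,\|\,\bar f)$. Now average over $z$. The mean of $\KL(f\,\|\,\bar f)$ is $I(v;Z\mid s)$. The mean of $H^2(f_\alpha,1)$ is the value of $H^2$ between the law of $(X_\alpha,Z)$ and the product of its marginals, which equals $\int H^2(P_{\alpha,a},P)\,da$.
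\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
We prove the bound for independent tracks with arbitrary probabilities $w_l$. The case of one track per rater follows by taking point masses for $w$ and using joint convexity. We may regard the report $Z$ as a randomized function of all $n$ scores.

Let $E_{i,l}$ be the event that item $i$ is on track $l$ and is scrambled, for $w_l>0$. Given $E_{i,l}$, the angle $v_i$ and the shifts are independent and uniform, and $Z$ is an $\eps$-private report on them. Let $P^{i,l}$ and $P^{i,l}_{\alpha,a}$ be the corresponding laws in Lemma~\ref{lem:shift}. They do not depend on $x_i$. Whatever the label of $i$, the report has law $P^{i,l}_{\alpha,\xi}$ when $i$ is on track $l$, is not scrambled, and has prefix $\alpha$ and offset $\xi$.

The labels $x_i'$ and $x_i''$ share their first $t$ coordinates, so tracks $l<t$ contribute equally to $\mu_{x'}$ and $\mu_{x''}$. Let $l\ge t$. For either label, the prefix takes each value with probability at most $1/M$. The offset is independent of the prefix and uniform on $(0,1/3)$. Joint convexity, the triangle inequality through $P^{i,l}$, and Lemma~\ref{lem:shift} give
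\[
\E H^2(\mu_{x'},\mu_{x''})\le\frac{12}{M}\sum_{l\ge t}w_l\sum_\alpha\int H^2(P^{i,l}_{\alpha,a},P^{i,l})\,da
\le\frac{384(1+\eps)}{M}\sum_lw_l\,I(v_i;Z\mid s,E_{i,l}).
\]

Let $W_i$ collect the track, copy, scrambling indicator and angle of item $i$ under the labels $x$. Since $\Pr(E_{i,l})=w_l/16$, the chain rule bounds the last sum by $16\,I(W_i;Z\mid s)$. The variables $W_i$ are independent given $s$. By this independence and \eqref{eq:kl},
\[
\sum_iI(W_i;Z\mid s)\le I(W_1,\dots,W_n;Z\mid s)\le\min\{\eps,2\eps^2\}.
\]
Finally, $(1+\eps)\min\{\eps,2\eps^2\}\le4\eps^2$ for every $\eps>0$.
\end{proof}

\end{document}
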